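\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\he}{\hat\eta}
\newcommand{\poly}{\mathsf{P}}

\title{Doubly Stochastic Kernel PCA Attains the Minimax Rate\\ from a Random Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly stochastic kernel PCA, due to Xie, Liang and Song, estimates the top $k$ eigenfunctions of a kernel from a stream of data points and random features without ever orthogonalizing. Its known guarantee is a squared pointwise error of $O(t^{-1}\log(t/\delta))$. That guarantee needs a warm start, large mini-batches, and an unproved assumption that the iterates stay well conditioned.

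We remove all three requirements and the factor $\log t$. With a random start, one data point and one feature per step, and a suitable scalar step size, the squared error is $O(\lambda_k\log(1/\delta)/(\gamma^2t))+\tilde O(t^{-2})$, where $\gamma$ is the eigengap. A lower bound matches the leading term up to a universal constant. The analysis also improves on the known results for linear streaming PCA: it reduces the burn-in of Oja's algorithm for bounded data by a factor $k/\delta^2$, up to logarithms, with no change to that algorithm.
\end{abstract}

\section{Introduction}

Kernel PCA is expensive on large datasets. Online versions must store the data they have seen, and versions built on a fixed set of random features stop improving once those features become the bottleneck. Xie, Liang and Song~\cite{XLS} avoided both problems by drawing fresh data and fresh features at every step of Oja's subspace rule.

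Their main theorem says that after $t$ steps, a unit function in the top $k$ eigenspace is approximated at a given point with squared error $O(t^{-1}\log(t/\delta))$, with probability $1-\delta$. It has three hypotheses. First, the initial subspace is within angle $\pi/4$ of the target. Second, every mini-batch has size $\Omega(\log(t/\delta))$ and estimates the covariance operator to within an eighth of the eigengap. Third, the Gram matrices of an auxiliary sequence stay bounded above and below throughout the run. The third hypothesis concerns the trajectory and is supported there only informally. Because of the mini-batches, the rate in terms of the number $n$ of samples is $\log^2 n/n$.

The difficulty is that a random-feature update is not self-adjoint, leaves the RKHS, and is cubic in the iterate. We show that in suitable coordinates it has an exact form with linear drift, and obtain the following results.
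\begin{itemize}
\item {\bf Global convergence.} The method converges from a random start with batch size one and no assumption on the trajectory (Theorem~\ref{thm:D}). The burn-in is dimension free and polylogarithmic in $1/\delta$. Moreover, the iterate itself converges to the eigenfunctions, up to a rotation.
\item {\bf Optimal rate.} The leading error term is $\lambda_k\log(1/\delta)/(\gamma^2t)$. Each of these dependences is necessary, even for offline methods that know the kernel (Theorem~\ref{thm:lower}).
\item {\bf Shorter burn-in for linear PCA.} Put $\sigma=\lambda_1+\dots+\lambda_k$. A single run of Oja's algorithm from a Gaussian start reaches its $1/t$ rate after $\tilde O(\sigma/\gamma^2)$ steps (Corollary~\ref{cor:oja}). The bound of Allen-Zhu and Li~\cite{AZL} is $\tilde O(k\sigma/(\gamma^2\delta^2))$.
\end{itemize}
We keep the update rule of~\cite{XLS}. The main theorems divide its step size by a data-dependent scalar that tends to one. Section~\ref{sec:ext} covers deterministic step sizes, with constants that depend on the start.

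\section{Related work}

Doubly stochastic gradients were introduced for convex problems in~\cite{Dai}. Later analyses of kernel PCA with random features~\cite{RR} fix the features in advance. Sriperumbudur and Sterge~\cite{SS} study the batch estimator. Ullah et al.~\cite{Ullah} obtain excess risk of order $n^{-1/2}$ from $n$ streaming samples and $\tilde O(\sqrt n)$ features, under spectral assumptions. These works measure error on average over the data distribution, and do not cover an algorithm whose feature set grows.

For Oja's algorithm with orthogonalization, Jain et al.~\cite{Jain} treated $k=1$ and Allen-Zhu and Li~\cite{AZL} treated general $k$. The latter remove the factor $k$ from their burn-in by passing to a different algorithm, Oja$^{++}$. Huang, Niles-Weed and Ward~\cite{HNW} allow symmetric updates of any rank, again with a burn-in proportional to $k/\delta^2$. The recent single-run bound of Pham, Rinaldo and Sarkar~\cite{PRS} is also polynomial in $1/\delta$. They obtain logarithmic dependence by combining several runs. Their averaged estimator needs no knowledge of the gap and has an instance-dependent leading constant, two features we do not pursue. The results of~\cite{Liang,XuLi} concern sub-Gaussian data. Without normalization, Chou and Wang~\cite{CW} proved a global rate for $k=1$. We know of no earlier global finite-time rate for the unnormalized subspace rule with $k>1$.

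Several of our tools have precedents. The coordinates $W_t$ below, their Sherman--Morrison update, and the use of powers of the covariance at a test point appear in~\cite{AZL}. Unrolling a stopped recursion follows~\cite{CW}. Our step size is that of normalized least mean squares. Lemma~\ref{lem:stable} combines the standard energy inequality for least mean squares~\cite{CLW} with a boundedness property of the subspace rule studied by Karhunen~\cite{Kar}. Balzano~\cite{Bal} used a change of step size to identify another subspace method with Oja's algorithm. For $k=1$, linearity in the starting vector is exploited in~\cite{Jain}, and Price and Xun~\cite{PX} use it to compare with a run started at the true eigenvector. Our treatment of the random start develops that idea for subspaces.

\section{Preliminaries}

\subsection{Kernels and covariance operators}
Let $P$ be a distribution on a standard Borel space. Let $K$ be a measurable positive semidefinite kernel with $K(x,x)\le1$ and separable RKHS $\Fcal$. Write $\|\cdot\|_2$ for the norm of $L^2(P)$. The formula
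\[ Af=\EE_x[f(x)K(x,\cdot)] \]
defines a positive self-adjoint operator on $\Fcal$ and also on $L^2(P)$. The two have the same nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, whose sum is at most $1$.

A list of functions $F=(f_1,\dots,f_k)$ is treated as a matrix with $k$ columns, so $F(x)$ is a row vector. Hilbert norms extend to lists by summing squares. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\op$, $\|\cdot\|_F$ for the operator and Frobenius norms. The letter $C$ denotes universal constants.

\subsection{Kernel PCA}
The target is the list $V=(v_1,\dots,v_k)$ of top eigenfunctions, orthonormal in $\Fcal$. Put
\[ \Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k),\qquad \lambda=\lambda_k,\qquad \sigma=\operatorname{tr}\Lambda,\qquad 0<\gamma\le\lambda_k-\lambda_{k+1}. \]
For a bounded measurable function $f$, define
\[ \ell(f)=\Lambda^{-1}\EE_x[V(x)^\top f(x)]\in\RR^k,\qquad Qf=f-V\ell(f). \]
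On $\Fcal$, the entries of $\ell(f)$ are $\langle v_j,f\rangle_\Fcal$. Thus $\ell$ extends the eigen-coordinates to functions outside the RKHS. The map $Q$ is an orthogonal projection in both $\Fcal$ and $L^2(P)$.

\subsection{Random feature approximation}
When random features are used, we assume $K(x,x')=\EE_\omega[\phi_\omega(x)\phi_\omega(x')]$ with $\phi$ jointly measurable and $|\phi_\omega(x)|\le1$. After rescaling, this is the boundedness assumption of~\cite{XLS}.

\section{Algorithm}

\subsection{The two updates}
At step $t=0,1,\dots$, draw $x_t\sim P$ and, if needed, an independent $\omega_t$. Set
\[ \psi_t=K(x_t,\cdot)\ \ \text{(stochastic case, S)},\qquad \psi_t=\phi_{\omega_t}(x_t)\,\phi_{\omega_t}\ \ \text{(doubly stochastic case, D)}. \]
With $h_t=H_t(x_t)^\top\in\RR^k$, the update of~\cite{XLS} is
\begin{equation}\label{eq:update}
H_{t+1}=H_t(I-\alpha_th_th_t^\top)+\alpha_t\psi_th_t^\top .
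\end{equation}
In case D one stores a seed and a coefficient vector in $\RR^k$ for each feature, and no data.

\subsection{Step sizes and initialization}
Given integers $L$ and $n_0$, put
\[ \theta=8/\gamma,\qquad T=2Ln_0,\qquad n_t=n_0+\max(t-T,0),\qquad \eta_t=\theta/n_t . \]
We consider two step rules, indexed by $\iota$:
\[ \alpha_t=\frac{\eta_t}{1+\eta_t|h_t|^2}\ \ (\text{damped},\ \iota=0),\qquad \alpha_t=\eta_t\ \ (\text{plain},\ \iota=1). \]
For the \emph{random start}, draw $f_1,\dots,f_{n_0}$ independently, as $K(x,\cdot)$ with $x\sim P$ in case S and as $\phi_\omega$ in case D. Draw $G\in\RR^{n_0\times k}$ with independent standard Gaussian entries, and set
\[ F_0=n_0^{-1/2}(f_1,\dots,f_{n_0}),\qquad H_0=F_0G/\|G\|_F . \]
This start is \emph{normalized}, by which we mean that $H_0^\top H_0\preceq I$ in $\Fcal$ in case S, and $\sup_x|H_0(x)|\le1$ in case D.

\section{Analysis}

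This section states the results and outlines the argument. The appendix contains the full proofs.

\subsection{Notations}
Let $M_t=\ell(H_t)\in\RR^{k\times k}$. When $M_t$ is invertible, define
\[ W_t=H_tM_t^{-1},\qquad E_t=W_t-V,\qquad N_t=(M_tM_t^\top)^{-1}. \]
The list $W_t$ has the same span as $H_t$, and $\ell(E_t)=0$. So $E_t$ measures the error of the span, and $N_t-I$ measures the error of normalization. The following table lets us treat both cases together.
\begin{center}
\begin{tabular}{c|c|c|c}
\hline
Case & working norm $\|f\|$ & $b$ & $B$\\ \hline
S & $\|f\|_\Fcal$ & $1$ & $1$\\
D & $\lambda^{-1/2}\|f\|_2$ & $\lambda^{-1/2}$ & $\theta$\\ \hline
\end{tabular}
\end{center}
Fix an arbitrary test point $y$ and write $\|F\|_y=|F(y)|+2\|F\|$. For $\rho\ge1$, call $W$ \emph{$\rho$-regular} if
\[ \ell(W)=I,\qquad \|W-V\|_y\le\rho,\qquad \sup_x|W(x)|^2\le\rho^2BL . \]

\subsection{Conditions and assumptions}
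Fix $\delta\in(0,1/4]$. For a sufficiently large universal constant $C_0$, we require
\begin{equation}\label{eq:sched}
L\ge C_0\log(n_0/\delta),\qquad n_0\ge C_0L^2n_*,\qquad\text{where } n_*=\rho^2b^2\theta^2(\sigma+\iota B).
\end{equation}
This can be met with $T=O(n_*\log^3(n_*/\delta))$. In Theorems~\ref{thm:S} and~\ref{thm:D} we use damped steps, the random start, and $\rho=10$. One may then take
\[ T=\tilde O\big(\sigma/\gamma^2\big)\ \text{ in case S},\qquad T=\tilde O\big(\sigma/(\lambda\gamma^2)\big)\ \text{ in case D}. \]
The schedule does not depend on the final time. Since $\sigma\le1$ and $\lambda\ge\gamma$, a valid schedule can be chosen from $\gamma$ and $\delta$ alone.

\subsection{Update without random features}
Let $\Theta(V,H)$ denote the principal angles between the two spans in $\Fcal$.
\begin{theorem}\label{thm:S}
In case S, for every $t\ge2T$, with probability at least $1-\delta$,
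\[ \|\sin\Theta(V,H_t)\|_F^2\le\frac{C\sigma\log(1/\delta)}{\gamma^2t},\qquad \|H_t^\top H_t-I\|_\op^2\le\frac{Cn_0}{t}. \]
\end{theorem}
Its proof is the same as that of the main theorem, which we state next.

\subsection{Doubly stochastic update}
\begin{theorem}[Main theorem]\label{thm:D}
In case D, fix $t\ge2T$, a point $y$, and $v\in\operatorname{span}V$ with $\|v\|_\Fcal=1$. With probability at least $1-\delta$, the matrix $M_t$ is invertible and the function $\hat v=W_t\ell(v)\in\operatorname{span}H_t$ satisfies
\[ |v(y)-\hat v(y)|^2\le\frac{C\lambda_k\log(1/\delta)}{\gamma^2t}+C\Big(\frac{n_0\log t}{t}\Big)^2 . \]
On the same event, with the orthogonal matrix $O_t=M_t^{-1}N_t^{-1/2}$,
\[ \|W_t-V\|_2^2\le\frac{C\sigma\log(1/\delta)}{\gamma^2t},\qquad |H_t(y)O_t-V(y)|^2\le\frac{Cn_0}{t}. \]
\end{theorem}
Neither $\hat v$ nor $O_t$ depends on $y$. The last inequality shows that the raw output $H_t(y)$ can be used as the kernel PCA embedding of $y$, with no whitening.

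\medskip\noindent{\bf Proof sketch.}
In the coordinates $(W_t,N_t)$, the cubic term of~\eqref{eq:update} cancels exactly. To first order in $\eta_t$, the drift of $E_t$ is $AE_t-E_t\Lambda$, which is linear and contracting. The drift of $N_t$ is affine in $N_t$ and also contracting. A deterministic inequality bounds $\sup_x|W_t(x)|$ in terms of $N_t$, and this controls the noise although $W_t$ lies outside the RKHS. These facts give the first of two propositions, both valid in cases S and D.

\begin{proposition}\label{prop:local}
Assume~\eqref{eq:sched}, a normalized start, and either step rule. Let $t_0\in\{0,T/2\}$. Condition on a history up to time $t_0$ for which $W_{t_0}$ is $\rho$-regular and $\|M_{t_0}^{-1}\|_\op\le e^L$. For each $t\ge2T$ and unit $\beta\in\RR^k$, with probability at least $1-\delta/2$, the matrix $M_t$ is invertible and
\begin{align}
\|E_t\|_y^2&\le C\rho^2n_*\log(1/\delta)/t,\label{eq:a}\\
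|E_t(y)\beta|^2&\le C\rho^4\lambda\log(1/\delta)/(\gamma^2t)+C\rho^2(n_0\log t/t)^2,\label{eq:b}\\
\|N_t-I\|_\op^2&\le C\rho^4n_0/t.\label{eq:c}
\end{align}
\end{proposition}

Applying this directly to a random start would make $\rho$ polynomial in $1/\delta$. Instead we use that damped steps move the span linearly. We compare the run with a reference run that begins at a $1$-regular list in the span of $F_0$ and does not depend on $G$. Their difference is an exponentially small term times the inverse of a Gaussian matrix with an independent shift. That inverse costs a factor $1/\delta$, but only in front of the exponential.

\begin{proposition}\label{prop:global}
Assume~\eqref{eq:sched}, damped steps and the random start. With probability at least $1-\delta/2$, the matrix $M_{T/2}$ is invertible, $\|M_{T/2}^{-1}\|_\op\le e^L$, and $W_{T/2}$ is $10$-regular.
\end{proposition}

\subsection{Lower bound}
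Lower bounds for subspace distances are known~\cite{AZL}. A standard two-point argument gives the pointwise version needed here.
\begin{theorem}\label{thm:lower}
Let $0<\gamma\le\lambda/2$, $k\lambda\le1/4$, $\delta\le(8k^2)^{-2}$ and $t\ge k^2\lambda\log(1/\delta)/\gamma^2$. There are a kernel with features bounded by $1$ and two distributions, each with $\lambda_k=\lambda$ and $\lambda_{k+1}=\lambda-\gamma$, with the following property. Let any procedure compute a space of dimension at most $k$ from $t$ samples. Let $\hat v_1,\dots,\hat v_k$ be chosen in that space, even with knowledge of the distribution. Then for one of the distributions, some $j$ and some $y$,
\[ \Pr\Big(|v_j(y)-\hat v_j(y)|^2\ge2^{-11}\frac{\lambda\log(1/\delta)}{\gamma^2t}\Big)\ge\delta . \]
\end{theorem}

\section{Extensions}\label{sec:ext}

\subsection{Deterministic step sizes}
\begin{corollary}\label{cor:plain}
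In either case, let $H_0$ be any normalized start with $M_0$ invertible. Let $\rho\ge\max(1,\|M_0^{-1}\|_\op,\|E_0\|_y)$, and use plain steps satisfying~\eqref{eq:sched}. For each $t\ge2T$ and unit $\beta$, the bounds \eqref{eq:a}--\eqref{eq:c} hold with probability at least $1-\delta$.
\end{corollary}
This is Proposition~\ref{prop:local} with $t_0=0$, because $\sup_x|W_0(x)|\le\rho\le e^L$. The warm start of~\cite{XLS} allows $\rho=3\sqrt k$. So with deterministic steps, too, the mini-batches, the conditioning hypothesis and the factor $\log t$ are unnecessary, and invertibility of $M_0$ can replace the warm start.

\subsection{Oja's algorithm for linear PCA}
\begin{corollary}\label{cor:oja}
Let $x_t\in\RR^d$ be i.i.d.\ with $|x_t|\le1$, and let $A=\EE[x_tx_t^\top]$. Run $U_{t+1}=\mathrm{QR}((I+\eta_tx_tx_t^\top)U_t)$ from a standard Gaussian $d\times k$ matrix. Use the schedule of Theorem~\ref{thm:S} with $L\ge C_0\log(dn_0/\delta)$, which allows $T=O\big(\sigma\gamma^{-2}\log^3\frac{d}{\gamma\delta}\big)$. For each $t\ge2T$, with probability at least $1-\delta$,
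\[ \|\sin\Theta(V,U_t)\|_F^2\le\frac{C\sigma\log(1/\delta)}{\gamma^2t}. \]
\end{corollary}

\section{Conclusions}
Doubly stochastic kernel PCA needs only bounded features and an eigengap to converge from a random start at the optimal pointwise rate. Some limitations remain. The schedule uses a lower bound on the gap, and memory grows linearly in $t$, as in~\cite{XLS}. We do not claim that the burn-in in case D or the $\tilde O(t^{-2})$ term is optimal. For plain steps, we leave open whether the burn-in from a random start can be polylogarithmic in $1/\delta$.

\newpage
\appendix
\begin{center}{\Large Appendix}\end{center}

Section~\ref{app:set} collects elementary facts and cited tools. Section~\ref{app:exact} derives the exact form of the update. Sections~\ref{app:local} and~\ref{app:global} prove the upper bounds, and Section~\ref{app:lower} proves the lower bound. Constants $C$ never depend on $C_0$. We write $\EE_t$ for expectation given everything drawn before $(x_t,\omega_t)$, and omit the index $t$ within a single step.

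\section{Setting}\label{app:set}

\paragraph{Basic facts.}
All functions lie in $\Fcal$ in case S and are bounded and measurable in case D.
\begin{itemize}
\item[(F1)] $|V(x)|\le1$ by Bessel's inequality, and $\EE_x[V(x)^\top V(x)]=\Lambda$. If $f$ is some $\psi_t$ or some $f_i$ of the random start, then $\sup|f|\le1$, $\|f\|\le b$ and $|\ell(f)|\le b$. Hence $\|Qf\|_y\le4b$.
\item[(F2)] $\EE_t[\psi_tf(x_t)]=Af$ and $\ell(Af)=\Lambda\ell(f)$.
\item[(F3)] On $\ker\ell$ we have $0\preceq A\preceq(\lambda-\gamma)I$, both in $\Fcal$ and in $L^2(P)$. For $f\in\ker\ell$ this gives $\|f\|_2^2\le\lambda\|f\|^2$ and $|(Af)(y)|\le\|Af\|_\Fcal=\langle f,Af\rangle_2^{1/2}\le\lambda\|f\|$.
\item[(F4)] Let $m$ be a finite signed measure determined by $x_t$ and the past, and put $\chi=\int K(z,\cdot)\,m(dz)$. Then $\EE_t[(\int\psi_t\,dm)^2\mid x_t]\le\|\chi\|_\Fcal^2$. Indeed, the left side is $\chi(x_t)^2$ in case S. In case D it is at most $\EE_\omega(\int\phi_\omega\,dm)^2=\|\chi\|_\Fcal^2$.
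\end{itemize}

\paragraph{Cited tools.}
\begin{itemize}
\item[(T1)] \cite[Theorem 3.4]{Pin}. Let $d_s$ be martingale differences in a separable Hilbert space with $\|d_s\|\le R$ and $\sum_s\EE_s\|d_s\|^2\le S$ almost surely. Then $\Pr(\|\sum_sd_s\|>\sqrt{2Su}+Ru)\le2e^{-u}$.
\item[(T2)] \cite{Tropp}. Consider $n$ i.i.d.\ positive semidefinite $k\times k$ matrices with mean $I$ and norm at most $R$. Their average is $\succeq I/2$ except with probability $ke^{-n/(8R)}$.
\item[(T3)] \cite[Theorem 3.3]{SST}. If $G'$ is a standard Gaussian $k\times k$ matrix and $\Delta$ is fixed, then $\Pr(\|(G'+\Delta)^{-1}\|_\op\ge z)\le2.35\sqrt k/z$.
\end{itemize}

\paragraph{Parameters.}
Put
\[ \eps_t=n_*/n_t,\qquad \nu_t=(n_0/n_t)^{1/4},\qquad L_t=L+\log(n_t/n_0),\qquad B_t=BL_t . \]
In both cases $b^2\le B\le\lambda b^2\theta$. Together with~\eqref{eq:sched} and $1+4\log z\le4z$, this gives
\begin{gather}
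\eta_t\rho^2B\le\eta_t\rho^2B\sigma/\lambda\le\eps_t,\qquad \eta_t\rho^2b^2(\sigma+\iota B)=\gamma\eps_t/8,\label{eq:P1}\\
L_t\nu_t\le4L,\qquad \eps_tL^2\le\nu_t^4/C_0,\qquad \eps_tL_t^2\le16\nu_t^2/C_0,\qquad \textstyle\sum_{s<t}\eta_s\le3\theta L_t.\label{eq:P2}
\end{gather}
Also $\eta_t\le1/4$ and $e^{-L}\le\delta/n_0\le\delta/100$. Each of $k,b,\theta,1/\lambda,L$ is at most $n_0$.

\paragraph{Weighted sums.}
For $\kappa\in[\gamma/2,1]$ let $\pi^\kappa_{s,t}=\prod_{r=s}^{t-1}(1-\kappa\eta_r)$, and write $\pi_{s,t}=\pi^{\gamma/2}_{s,t}$. Call a positive deterministic sequence $r_t$ \emph{slow} if $r_{t+1}\ge(1-2/n_t)r_t$. For $0\le c\le2$, the product of $n_t^{-c}$ and a positive nondecreasing sequence is slow. Since $\kappa\eta_t\ge4/n_t$, induction on $t$ shows that a slow sequence satisfies
\begin{equation}\label{eq:slow}
\pi^\kappa_{s,t}r_s\le r_t,\qquad \pi^\kappa_{s+1,t}r_s\le2r_t,\qquad \sum_{s<t}\eta_s\pi^\kappa_{s+1,t}r_s\le2r_t/\kappa .
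\end{equation}

\begin{lemma}\label{lem:sum}
Let $d_s$ be Hilbert-space valued and determined by the draws up to and including step $s$. Suppose $\|\EE_sd_s\|\le r_s$, $\eta_s\EE_s\|d_s\|^2\le r_s'$ and $\eta_s\|d_s\|\le r''_s$, with $r,r',r''$ slow. Then, except with probability $2e^{-u}$,
\[ \Big\|\sum_{s=t_0}^{t-1}\eta_s\pi^\kappa_{s+1,t}d_s\Big\|\le C\Big(r_t/\kappa+\sqrt{r_t'u/\kappa}+r_t''u\Big). \]
\end{lemma}
\begin{proof}
By~\eqref{eq:slow}, the conditional means contribute at most $2r_t/\kappa$. The centered terms have norm at most $4r''_t$ and total conditional variance at most $2r'_t/\kappa$. Apply (T1).
\end{proof}

\section{Exact Form of the Update}\label{app:exact}

\begin{lemma}\label{lem:stable}
From a normalized start, and with either step rule, $|h_t|^2\le4B_t$ for all $t$.
\end{lemma}
\begin{proof}
In case S let $S_t=H_t^\top H_t$. Expanding~\eqref{eq:update} gives
\[ S_{t+1}-I=(I-\alpha hh^\top)(S_t-I)(I-\alpha hh^\top)+\alpha^2\big(K(x_t,x_t)-|h|^2\big)hh^\top . \]
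If $S_t-I\preceq I$, the right side is $\preceq I-(2\alpha-\alpha^2)hh^\top\preceq I$. So $S_t\preceq2I$ and $|h_t|^2\le2$ for all $t$.

In case D we use induction. The bound at time $t$ implies $\alpha|h|^2\le1$, by \eqref{eq:P1} and \eqref{eq:P2}. For any $x$, put $z=H_t(x)h$. Then
\[ |H_{t+1}(x)|^2-|H_t(x)|^2=2\alpha z(\psi(x)-z)+\alpha^2|h|^2(\psi(x)-z)^2\le\alpha(\psi(x)^2-z^2)\le\eta_t . \]
Hence $\sup_x|H_{t+1}(x)|^2\le1+3\theta L_{t+1}\le4B_{t+1}$.
\end{proof}

\begin{lemma}\label{lem:exact}
Suppose $M_t$ is invertible. Put $a=|h_t|^2$ and
\begin{equation}\label{eq:defs}
w=W_t(x_t)^\top,\qquad p=\ell(\psi_t),\qquad \he=\frac{\eta_t}{1+\eta_t(w^\top p-\iota a)},\qquad J=I-\he pw^\top .
\end{equation}
If the denominator is nonzero, then $M_{t+1}$ is invertible and
\begin{align}
W_{t+1}&=W_tJ+\he\psi_tw^\top,\label{eq:W}\\
N_{t+1}&=J^\top N_tJ+\big(2\he-2\he^2w^\top p+\he^2a\big)ww^\top.\label{eq:N}
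\end{align}
\end{lemma}
\begin{proof}
We have $h^\top=w^\top M$ and $w^\top Mh=a$. Both step rules satisfy $1/\he=1/\alpha+w^\top p-a$. The update reads
\[ H_{t+1}=\big(W+\alpha(\psi-Hh)w^\top\big)M,\qquad M_{t+1}=\big(I+\alpha(p-Mh)w^\top\big)M . \]
By the Sherman--Morrison formula,
\[ M_{t+1}^{-1}=M^{-1}\big(I-\he(p-Mh)w^\top\big)=M^{-1}J+\he hw^\top . \]
Since $\alpha w^\top(I-\he(p-Mh)w^\top)=\he w^\top$, we get
\[ W_{t+1}=W-\he(Wp-Hh)w^\top+\he(\psi-Hh)w^\top, \]
which is~\eqref{eq:W}. For~\eqref{eq:N}, expand $M_{t+1}^{-\top}M_{t+1}^{-1}$ using $M^{-\top}h=w$ and $J^\top w=(1-\he w^\top p)w$.
\end{proof}

\section{Convergence from a Regular Start}\label{app:local}

We analyze a slightly more general process, which will also serve as the reference run. Start at time $t_0\in\{0,T/2\}$ from a $\rho$-regular $W_{t_0}$ and from $\bar N_{t_0}=\rho^2I$. Evolve $(W_t,\bar N_t)$ by \eqref{eq:defs}--\eqref{eq:N}, where $a=a_t\in[0,4B_t]$ is any variable determined by the draws up to and including step $t$. Put $E_t=W_t-V$, and note that $\ell(E_t)=0$ is preserved. Stop at the first time $\tau$ at which one of
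\begin{equation}\label{eq:stop}
\|E_t\|_y\le3\rho\nu_t,\qquad \|\bar N_t\|_\op\le11\rho^2
\end{equation}
fails. Write
\[ \zeta=\psi_t-W_tp=Q\psi_t-E_tp,\qquad \vartheta=\he/\eta_t-1,\qquad J_{s,t}=J_sJ_{s+1}\cdots J_{t-1}. \]

\subsection{One-step bounds}

\begin{lemma}\label{lem:step}
On $\{t<\tau\}$, step $t$ is well defined, $|\vartheta|\le\min\{1/3,\ C\eta_t(b|w|+\iota B_t)\}$, and
\[ \sup_x|W_t(x)|\le9\rho\sqrt{B_t},\qquad \EE_t[ww^\top]\preceq4\rho^2\Lambda,\qquad \|\zeta\|_y\le7b\rho,\qquad b\,\EE_t[|\vartheta||w|]\le C\gamma\eps_tL_t . \]
\end{lemma}
\begin{proof}
Suppose first that the supremum bound holds at time $t$. Then $\eta_t(b|w|+a)\le13\rho\eta_tB_t\le1/4$. So the step is well defined, the bounds on $\vartheta$ hold, and the coefficient of $ww^\top$ in~\eqref{eq:N} is at least $\he>0$.

In case S the supremum bound follows from $|W_t(x)|\le1+\|E_t\|$. In case D we show by induction that, for all $x$ and all $z\in\RR^k$,
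\[ (W_t(x)z)^2\le c_t\,z^\top\bar N_tz,\qquad c_t=BL+2\sum_{s=t_0}^{t-1}\eta_s\le7B_t . \]
With~\eqref{eq:stop}, this gives the supremum bound at time $t$. The claim holds at $t_0$ by regularity. If it holds at $t<\tau$, then~\eqref{eq:W} and Cauchy--Schwarz give
\[ (W_{t+1}(x)z)^2\le(c_t+\he)\big(z^\top J^\top\bar N_tJz+\he(w^\top z)^2\big)\le c_{t+1}\,z^\top\bar N_{t+1}z . \]

Next, $\ell(E_t)=0$ and (F3) give
\begin{equation}\label{eq:gram}
\EE_t[ww^\top]=\Lambda+\Gamma_t,\qquad \Gamma_t:=\EE_x[E_t(x)^\top E_t(x)],\qquad \operatorname{tr}\Gamma_t\le\tfrac94\lambda\rho^2\nu_t^2 ,
\end{equation}
which implies the second bound. The third follows from (F1) and~\eqref{eq:stop}. Finally, $b\,\EE_t[|\vartheta||w|]\le C\eta_t(b^2\rho^2\sigma+\iota b\rho B_t)$, and~\eqref{eq:P1} applies.
\end{proof}

\begin{lemma}\label{lem:J}
For $t_0\le s\le t$, we have $\EE\big[\|J_{s,t}\|_F^2\mathbf 1_{t\le\tau}\big]\le k\exp\big(-(2\lambda-\gamma/2)\sum_{r=s}^{t-1}\eta_r\big)$.
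\end{lemma}
\begin{proof}
For a row vector $z$, $|zJ|^2=|z|^2-2\he(zp)(zw)+\he^2(zp)^2|w|^2$. By (F2), $\EE_t[pw^\top]=\Lambda$. So on $\{t<\tau\}$, Lemma~\ref{lem:step} gives
\[ \EE_t|zJ|^2\le(1-2\lambda\eta_t+C\eta_t\gamma\eps_tL_t)|z|^2\le\big(1-(2\lambda-\gamma/2)\eta_t\big)|z|^2. \]
Iterate this for each row of the product.
\end{proof}

\subsection{The subspace error}

\begin{lemma}\label{lem:E}
Fix $t>t_0$, $1\le u\le2L_t$ and a unit vector $\beta$. On $\{t\le\tau\}$, outside events of probability $4e^{-u}$ and $2e^{-u}$ respectively,
\begin{align}
\|E_t\|_y&\le2\rho\pi_{t_0,t}+C\rho\sqrt{\eps_tu},\label{eq:E1}\\
|E_t(y)\beta|&\le\rho\pi_{t_0,t}+C\rho^2\sqrt{\eta_t\lambda u/\gamma}+C\rho\eps_tL_tu.\label{eq:E2}
\end{align}
\end{lemma}
\begin{proof}
By~\eqref{eq:W}, $E_{s+1}=E_s+\he\zeta w^\top$. By (F2), $\EE_s[\zeta w^\top]=AW_s-W_s\Lambda=AE_s-E_s\Lambda$. Put $\xi_s=(1+\vartheta)\zeta w^\top-\EE_s[\zeta w^\top]$ for $s<\tau$, and $\xi_s=0$ otherwise. Its columns lie in $\ker\ell$. Lemma~\ref{lem:step} and~\eqref{eq:P1} give
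\begin{equation}\label{eq:xi}
\|\EE_s\xi_s\|_y\le C\rho\gamma\eps_sL_s,\qquad \eta_s\EE_s\|\xi_s\|_y^2\le C\rho^2\gamma\eps_s,\qquad \eta_s\|\xi_s\|_y\le C\eps_s\sqrt{L_s}.
\end{equation}
On $\{t\le\tau\}$,
\begin{equation}\label{eq:unroll}
E_t=\Phi_{t_0,t}E_{t_0}+\sum_{s=t_0}^{t-1}\eta_s\Phi_{s+1,t}\xi_s,
\end{equation}
where $\Phi_{s,t}$ acts on column $j$ as $\prod_{r=s}^{t-1}((1-\eta_r\lambda_j)I+\eta_rA)$.

Put $\mu=\lambda-\gamma/2\ge\lambda/2$ and $\kappa_j=\lambda_j-\mu\ge\gamma/2$. The product above equals $\pi^{\kappa_j}_{s,t}\Psi^j_{s,t}$, where $\Psi^j_{s,t}$ is a convex combination of powers of $A/\mu$. By (F3), any such $\Psi$ is a contraction on $\ker\ell$ for $\|\cdot\|$ and for $\|\cdot\|_\Fcal$. Also $|((A/\mu)^if)(y)|\le2\|f\|$ for $i\ge1$, so $|(\Psi f)(y)|\le\|f\|_y$. Hence, for lists $F$ with $\ell(F)=0$,
\begin{equation}\label{eq:Phi}
\|\Phi_{s,t}F\|\le\pi_{s,t}\|F\|,\qquad |(\Phi_{s,t}F)(y)|\le\pi_{s,t}\|F\|_y .
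\end{equation}
Apply Lemma~\ref{lem:sum} with $\kappa=\gamma/2$ twice: to $\Phi_{s+1,t}\xi_s/\pi_{s+1,t}$ in the working norm, and to its value at $y$. By~\eqref{eq:xi}, the sum in~\eqref{eq:unroll} has $\|\cdot\|_y$ at most
\[ C\big(\rho\eps_tL_t+\rho\sqrt{\eps_tu}+\eps_t\sqrt{L_t}\,u\big). \]
Since $\eps_tL_t^2\le1$ and $1\le u\le2L_t$, this proves~\eqref{eq:E1}.

For~\eqref{eq:E2} we need a sharper variance bound for $d_s=(\Phi_{s+1,t}\xi_s)(y)\beta$. Fix $s<\tau$. The functional
\[ f\mapsto\big(\Psi^j_{s+1,t}(Qf-E_s\ell(f))\big)(y) \]
is integration against a finite signed measure $m_j$, made of a point mass at $y$ and a bounded density with respect to $P$. On $\Fcal$ its norm is at most $1+\|E_s\|_y\le4\rho$. So its representer $\chi_j$ has $\|\chi_j\|_\Fcal\le4\rho$. Put $z_j=\beta_j\pi^{\kappa_j}_{s+1,t}$. Up to a term determined by the past, $d_s$ equals $(1+\vartheta)\sum_jz_jw_j\int\psi_s\,dm_j$, where $w_j$ is the $j$th entry of $w$. By (F4) and Lemma~\ref{lem:step},
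\[ \operatorname{Var}_s(d_s)\le2\,\EE_s\Big\|\sum_jz_jw_j\chi_j\Big\|_\Fcal^2\le8\rho^2\sum_j\lambda_jz_j^2\|\chi_j\|_\Fcal^2\le C\rho^4\sum_j\beta_j^2\lambda_j\pi^{\kappa_j}_{s+1,t}. \]
Now $\lambda_j/\kappa_j\le2\lambda/\gamma$, so~\eqref{eq:slow} gives $\sum_s\eta_s^2\operatorname{Var}_s(d_s)\le C\rho^4\eta_t\lambda/\gamma$. By \eqref{eq:xi}, \eqref{eq:Phi} and \eqref{eq:slow}, both $\sum_s\eta_s|\EE_sd_s|$ and $\max_s\eta_s|d_s|$ are at most $C\rho\eps_tL_t$. Apply (T1).
\end{proof}

\subsection{The normalization error}

\begin{lemma}\label{lem:N}
Fix $t>t_0$ and $u\ge1$. On $\{t\le\tau\}$, outside an event of probability $2e^{-u}$,
\[ \|\bar N_t-I\|_\op\le(10\rho^2-1)\nu_t^2+C\rho^2\big(\sqrt{\eps_tLu}+\eps_tL_tu\big). \]
\end{lemma}
\begin{proof}
Let $D_s=\bar N_s-I$. For $s<\tau$, \eqref{eq:N} reads $D_{s+1}=D_s+\eta_s(U+U')$, where
\[ U=2ww^\top-wp^\top\bar N_s-\bar N_spw^\top,\qquad U'=\vartheta U+\frac{\he^2}{\eta_s}\big(p^\top\bar N_sp-2w^\top p+a\big)ww^\top . \]
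By~\eqref{eq:gram}, $\EE_sU=2\Gamma_s-\Lambda D_s-D_s\Lambda$. With $\xi'_s=U-\EE_sU+U'$, set to zero for $s\ge\tau$, we get
\[ D_{s+1}=D_s-\eta_s(\Lambda D_s+D_s\Lambda)+2\eta_s\Gamma_s+\eta_s\xi_s'. \]
The linear part multiplies each entry by a number in $[0,1-\lambda\eta_s]$. Unroll the recursion. The diagonal initial value $(\rho^2-1)I$ contributes at most $(\rho^2-1)\nu_t^2$ in operator norm. By \eqref{eq:gram} and \eqref{eq:slow}, the terms $2\eta_s\Gamma_s$ contribute at most $9\rho^2\nu_t^2$.

It remains to bound the noise. Lemma~\ref{lem:step} gives
\[ \|U'\|_F\le C\eta_s\rho^2B_s|w|^2+C\rho^2b|\vartheta||w|,\qquad \|U\|_F+\|U'\|_F\le C(|w|^2+\rho^2b|w|). \]
Moreover, since $L_s\nu_s^2\le4L$,
\[ \EE_s|w|^4\le8\sigma+8\sup_x|E_s(x)|^2\operatorname{tr}\Gamma_s\le C\rho^4\sigma BL . \]
With~\eqref{eq:P1} and $\gamma\le\lambda$, these yield
\[ \|\EE_s\xi'_s\|_F\le C\rho^2\lambda\eps_sL_s,\qquad \eta_s\EE_s\|\xi'_s\|_F^2\le C\rho^4\lambda\eps_sL,\qquad \eta_s\|\xi'_s\|_F\le C\rho\eps_sL_s . \]
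Lemma~\ref{lem:sum} with $\kappa=\lambda$, in the Frobenius norm, finishes the proof.
\end{proof}

\subsection{Removing the stopping time}

\begin{lemma}\label{lem:tau}
$\Pr(\tau<\infty)\le e^{-L}$.
\end{lemma}
\begin{proof}
Take $u=2L_t$ in~\eqref{eq:E1} and in Lemma~\ref{lem:N}. We have $\pi_{t_0,t}\le\nu_t$ and $\eps_tL_t^2\le16\nu_t^2/C_0$. So for large $C_0$ the two bounds imply~\eqref{eq:stop} at time $t$. Therefore $\Pr(\tau=t)\le6e^{-2L_t}$. The sum over $t>t_0$ is at most $6(2L+1)n_0e^{-2L}\le e^{-L}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Take $a_s=|h_s|^2$, which Lemma~\ref{lem:stable} allows. On $\{\tau=\infty\}$, Lemma~\ref{lem:exact} shows that $M_s$ stays invertible, that $W_s$ is the process above, and that
\[ N_t=\bar N_t+J_{t_0,t}^\top(N_{t_0}-\rho^2I)J_{t_0,t}. \]
For $t\ge2T$ we have $t/2\le n_t\le t$ and $\sum_{s=t_0}^{t-1}1/n_s\ge L_t$. Thus $\pi_{t_0,t}\le e^{-4L_t}\le\eps_t$. Apply Lemma~\ref{lem:E} with $u=\log(20/\delta)\le L$. Since $n_*L_tL\le Cn_0\log t$, this gives~\eqref{eq:a} and~\eqref{eq:b}.

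Lemma~\ref{lem:N} with $u=L$, together with~\eqref{eq:P2}, gives $\|\bar N_t-I\|_\op\le C\rho^2\nu_t^2$. Lemma~\ref{lem:J} gives $\EE[\|J_{t_0,t}\|_F^2\mathbf 1_{t\le\tau}]\le ke^{-12L_t}$. So by Markov's inequality, $\|J_{t_0,t}\|_F^2\le e^{-2L}\nu_t^2$ except with probability $e^{-L}$. As $\|N_{t_0}-\rho^2I\|_\op\le e^{2L}$, we obtain~\eqref{eq:c}. The total failure probability is at most $6e^{-u}+4e^{-L}\le\delta/2$, with $u=\log(20/\delta)$.
\end{proof}

\section{Convergence from a Random Start}\label{app:global}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
Put $t_1=T/2$. Up to time $t_1$ we have $\eta_t=\eta:=\theta/n_0$, and $\eta t_1=\theta L$. We write $\poly$ for any quantity bounded by $(n_0/\delta)^C$. For large $C_0$, each of the finitely many such bounds below is at most $e^L$.

\medskip\noindent\emph{Step 1: a regular list in the span of $F_0$.}
Let $q_i=\ell(f_i)$. Let $\bar\Sigma=\Lambda$ in case S and $\bar\Sigma=I$ in case D. In both cases $\EE[f_iq_i^\top]=V\bar\Sigma$. So $\tilde q_i=\bar\Sigma^{-1/2}q_i$ satisfies
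\[ \EE[\tilde q_i\tilde q_i^\top]=I,\qquad \EE[(Qf_i)\tilde q_i^\top]=0,\qquad |\tilde q_i|^2\le1/\lambda . \]
Note that $n_0\ge C_0L^2k/\lambda$. By (T2), and by (T1) applied in the working norm and at $y$, except with probability $5e^{-L}$,
\[ \tilde\Sigma:=\frac1{n_0}\sum_i\tilde q_i\tilde q_i^\top\succeq\frac I2,\qquad \Big\|\frac1{n_0}\sum_i(Qf_i)\tilde q_i^\top\Big\|_y\le Cb\Big(\sqrt{\frac{kL}{n_0}}+\frac{L}{n_0\sqrt\lambda}\Big). \]
Condition on such an $F_0$, and define
\[ \Sigma=\ell(F_0)\ell(F_0)^\top=\bar\Sigma^{1/2}\tilde\Sigma\bar\Sigma^{1/2}\succeq\tfrac\lambda2I,\qquad W_0^\circ=F_0\,\ell(F_0)^\top\Sigma^{-1}. \]
Then $\ell(W^\circ_0)=I$ and $W_0^\circ-V=n_0^{-1}\sum_i(Qf_i)\tilde q_i^\top\tilde\Sigma^{-1}\bar\Sigma^{-1/2}$. Since $b\|\bar\Sigma^{-1/2}\|_\op=\lambda^{-1/2}$, we get $\|W_0^\circ-V\|_y\le1$. In case S it follows that $|W_0^\circ(x)|\le2$. In case D, $|F_0(x)|\le1$ gives $|W_0^\circ(x)|^2\le\|\Sigma^{-1}\|_\op\le2$. So $W_0^\circ$ is $1$-regular.

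Run the process of Section~\ref{app:local} from $W^\circ_0$ on the same stream, with $t_0=0$, $\rho=1$, $\iota=0$ and $a_t=0$. Call it $W_t^\circ$. For the rest of this proof, $w,\zeta,\he,\vartheta,J,\tau$ refer to this reference run. None of them depends on $G$. By Lemma~\ref{lem:tau}, $\tau=\infty$ except with probability $e^{-L}$.

\medskip\noindent\emph{Step 2: the linear process.}
Let $X_0=F_0G$ and $X_{t+1}=X_t+\eta\psi_tX_t(x_t)$. With damped steps, \eqref{eq:update} is equivalent to $H_{t+1}(I+\eta h_th_t^\top)=H_t+\eta\psi_th_t^\top$. Hence $X_t=H_tR_t$, where $R_0=\|G\|_FI$ and $R_{t+1}=(I+\eta h_th_t^\top)R_t$. Each $R_t$ is invertible, and
\begin{equation}\label{eq:R}
R_{t_1}^\top R_{t_1}=\|G\|_F^2I+\sum_{s<t_1}(2\eta+\eta^2|h_s|^2)X_s(x_s)^\top X_s(x_s).
\end{equation}
For $t\le\tau$, decompose $X_t=W_t^\circ Y_t+Z_t$ with $Y_t=\ell(X_t)$, so that $\ell(Z_t)=0$. Since $\iota=0$, we have $J=(I+\eta pw^\top)^{-1}$ and $W^\circ_{t+1}=(W_t^\circ+\eta\psi w^\top)J$. Substitution gives
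\begin{equation}\label{eq:YZ}
Y_{t+1}=J^{-1}Y_t+\eta pZ_t(x_t),\qquad Z_{t+1}=Z_t+\eta(\psi-W^\circ_{t+1}p)Z_t(x_t)=Z_t+\he\zeta Z_t(x_t).
\end{equation}
Solving the first recursion backwards,
\begin{equation}\label{eq:back}
Y_s=J_{s,t_1}Y_{t_1}-\Delta_s,\qquad \Delta_s=\eta\sum_{r=s}^{t_1-1}J_{s,r+1}p_rZ_r(x_r).
\end{equation}
Let $\Pi$ be the orthogonal projection onto the row space of $\ell(F_0)$. Then $Y_0=\ell(F_0)G$ and $Z_0=F_0(I-\Pi)G$. So $Y_0=\Sigma^{1/2}G'$, where $G'$ is a standard Gaussian matrix independent of $(I-\Pi)G$ and of the stream. By~\eqref{eq:YZ}, $G'$ is independent of $\tau$, of all $Z_t$, and of $\Delta_0$, jointly.

\medskip\noindent\emph{Step 3: separation of growth rates.}
By (F2), $\EE_t[\zeta Z_t(x_t)]=AZ_t$. By (F3), $\EE_t|Z_t(x_t)|^2\le\lambda\|Z_t\|^2$. Expand the square in~\eqref{eq:YZ}, and use Lemma~\ref{lem:step} and Cauchy--Schwarz. On $\{t<\tau\}$ this gives
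\[ \EE_t\|Z_{t+1}\|^2\le\big(1+2\eta(\lambda-\gamma)+C\eta^2b^2\sigma\big)\|Z_t\|^2\le\big(1+\eta(2\lambda-3\gamma/2)\big)\|Z_t\|^2 . \]
Also $\|Z_0\|\le b\|G\|_F$ and $\sup_x|Z_0(x)|\le\|G\|_F$. Put $\Xi=\exp((\lambda-3\gamma/4)\theta L)\ge1$. Using Lemma~\ref{lem:J} and $\gamma\theta=8$, for $s\le t\le t_1$ we obtain
\[ \EE[\|Z_t\|^2\mathbf 1_{t\le\tau}]\le\poly\,\Xi^2,\qquad \EE[\|J_{s,t}\|_F^2\mathbf 1_{t\le\tau}]\le k,\qquad \EE[\|J_{0,t_1}\|_F^2\mathbf 1_{t_1\le\tau}]\le k\,\Xi^{-2}e^{-8L}. \]
Apply Markov's inequality and a union bound over at most $\poly$ events. On $\{\tau=\infty\}$, except with probability $\delta/10$,
\[ \|G\|_F\le\poly,\qquad \max_{t<t_1}|Z_t(x_t)|\le\poly\,\Xi,\qquad \max_{s\le t\le t_1}\|J_{s,t}\|_\op\le\poly,\qquad \|J_{0,t_1}\|_\op\le\poly e^{-4L}/\Xi . \]
By Lemma~\ref{lem:step}, $\|\zeta\|_y+\sup_x|\zeta(x)|\le\poly$. Summing~\eqref{eq:YZ} therefore gives $\|Z_{t_1}\|_y+\sup_x|Z_{t_1}(x)|\le\poly\,\Xi$.

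By (T3) and the independence in Step 2, $\|(Y_0+\Delta_0)^{-1}\|_\op\le\poly$ on $\{\tau=\infty\}$, except with probability $\delta/10$. By~\eqref{eq:back}, $J_{0,t_1}Y_{t_1}=Y_0+\Delta_0$. So $Y_{t_1}$ is invertible, with
\[ \|Y_{t_1}^{-1}\|_\op=\|(Y_0+\Delta_0)^{-1}J_{0,t_1}\|_\op\le\poly e^{-4L}/\Xi . \]

\medskip\noindent\emph{Step 4: return to the algorithm.}
The matrix $M_{t_1}=Y_{t_1}R_{t_1}^{-1}$ is invertible, and
\[ W_{t_1}=X_{t_1}Y_{t_1}^{-1}=W^\circ_{t_1}+Z_{t_1}Y_{t_1}^{-1}. \]
The last term is at most $\poly e^{-4L}\le1$, both in $\|\cdot\|_y$ and uniformly in $x$. By~\eqref{eq:stop} and Lemma~\ref{lem:step}, $\|W^\circ_{t_1}-V\|_y\le3$ and $\sup_x|W^\circ_{t_1}(x)|\le9\sqrt{BL}$. So $W_{t_1}$ is $10$-regular.

Equation~\eqref{eq:back} and Step 3 give $\|Y_sY_{t_1}^{-1}\|_\op\le\poly$. Hence $|X_s(x_s)Y_{t_1}^{-1}|\le\poly$ for all $s<t_1$. By~\eqref{eq:R} and Lemma~\ref{lem:stable}, $\|M_{t_1}^{-1}\|_F=\|R_{t_1}Y_{t_1}^{-1}\|_F\le\poly\le e^L$. The total failure probability is at most $6e^{-L}+\delta/5\le\delta/2$.
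\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:S} and~\ref{thm:D}]
Combine the two propositions with $t_0=T/2$ and $\rho=10$, so that $n_*\le Cb^2\sigma/\gamma^2$. Since $n_0/t\le1/(4L)$, \eqref{eq:c} gives $\|N_t-I\|_\op\le1/2$. Hence $\|N_t^{-1/2}-I\|_\op\le C\sqrt{n_0/t}$. Also $O_t^\top O_t=I$ and
\[ H_tO_t-V=E_tN_t^{-1/2}+V(N_t^{-1/2}-I). \]
By~\eqref{eq:a}, $\|E_t\|_y^2\le Cn_0/t$. This proves the last claim of each theorem.

In case S, $\|\sin\Theta(V,H_t)\|_F^2=\sum_j\operatorname{dist}(v_j,\operatorname{span}H_t)^2\le\|E_t\|^2$. In case D, $\|E_t\|_2^2=\lambda\|E_t\|^2$ and $\lambda b^2=1$. So~\eqref{eq:a} gives both norm bounds. The pointwise bound is~\eqref{eq:b} with $\beta=\ell(v)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oja}]
Use case S with $K(x,x')=x^\top x'$ on the unit ball. Take $F_0=I_d$, $G=U_0$ and $H_0=G/\|G\|_F$. The identity $X_t=H_tR_t$ of Step 2 holds for any schedule, so $U_t$ and the damped iterate $H_t$ have the same span. Step 1 is trivial, since $\Sigma=I$ and $W_0^\circ=V$. In the remaining steps the dimension enters only through $\EE\|G\|_F^2=dk$. They therefore hold with $\poly$ bounded by $(dn_0/\delta)^C\le e^L$. Conclude as for Theorem~\ref{thm:S}.
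\end{proof}

\section{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The domain consists of the points $0,e_1,e_2$ and $e_\pm=(e_1\pm e_2)/\sqrt2$ of $\RR^2$, and of $k-1$ further points $z_1,\dots,z_{k-1}$. On the planar points, let $\phi_\omega(x)$ be the coordinate $x_\omega$, with $\omega$ uniform in $\{1,2\}$. On the $z_j$, let the feature take independent random signs. Then $K(x,x')=x^\top x'/2$ in the plane, $K(z_j,z_j)=1$, and all other values vanish.

Put $\mu=\lambda-\gamma/2$. Define an acute angle $\varphi$ by $\sin^2\varphi=\lambda\log(1/\delta)/(128\gamma^2t)$, so that $\sin\varphi\le1/(11k)$. Let $P_\pm$ give $e_1,e_2,e_+,e_-$ the respective masses
\[ \mu+\gamma\cos2\varphi,\qquad \mu-\gamma\cos2\varphi,\qquad \mu\pm\gamma\sin2\varphi,\qquad \mu\mp\gamma\sin2\varphi . \]
Each of these is at least $\lambda/4$. Give each $z_j$ mass $2\lambda$. The total so far is at most $4k\lambda\le1$, and the remainder goes to $0$. The nonzero eigenvalues are $2\lambda$ (with multiplicity $k-1$), $\lambda$ and $\lambda-\gamma$. The top eigenfunctions are $v^\pm_j=\mathbf 1_{z_j}$ for $j<k$, and $v_k^\pm(x)=(x_1\cos\varphi\pm x_2\sin\varphi)/\sqrt2$, which vanishes on the $z_j$.

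Put $\epsilon=(\sin\varphi)/4$. Let $\mathcal A_\pm$ be the event that the output space contains functions $g_1^\pm,\dots,g_k^\pm$ with $|g_j^\pm-v_j^\pm|<\epsilon$ at the $k+1$ points $z_1,\dots,z_{k-1},e_1,e_2$. These two events are disjoint. If both held, we could evaluate the $k+1$ functions
\[ g_1^+,\ \dots,\ g_{k-1}^+,\qquad \frac{g_k^++g_k^-}{\sqrt2\cos\varphi},\qquad \frac{g_k^+-g_k^-}{\sqrt2\sin\varphi} \]
at those points. The resulting matrix would differ from $I$ by a matrix with absolute row sums at most $(k+1)\epsilon+\sqrt2/4<1$. It would then be invertible, although the space has dimension at most $k$.

Next,
\[ \mathrm{KL}(P_+\|P_-)=2\gamma\sin2\varphi\,\log\frac{\mu+\gamma\sin2\varphi}{\mu-\gamma\sin2\varphi}\le\frac{64\gamma^2\sin^2\varphi}{\lambda}=\frac{\log(1/\delta)}{2t}. \]
The Bretagnolle--Huber inequality~\cite[Chapter 2]{Tsy} states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Apply it to the $t$-fold products. For one choice of sign, $\mathcal A_\pm$ fails under $P_\pm$ with probability at least $\sqrt\delta/4\ge k(k+1)\delta$. When it fails, one of the $k(k+1)$ pairs $(j,y)$ has $|v_j(y)-\hat v_j(y)|\ge\epsilon$. So some fixed pair has this error with probability at least $\delta$. Finally, $\epsilon^2=2^{-11}\lambda\log(1/\delta)/(\gamma^2t)$.
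\end{proof}

\end{document}
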